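# A Critical Margin for Collaborative Inference over Wireless Channels with Split Feature Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air pooling lets a server classify the average of $K$ feature vectors in $\mathbb R^d$ without receiving any one of them. Seif, Nie, Goldsmith and Poor bound the accuracy of a differentially private version by comparing the pooling error with the classification margin $\Delta$. Their bound calls for a number of devices that grows as $\sqrt d$. We locate the margin at which this growth becomes avoidable, for worst-case binary classifiers and for features in the unit ball with mean squared spread at most $\nu$. We consider schemes that use no secret shared keys and stay private when a constant number of device groups are heard separately. The critical margin is $\sqrt{\nu(1-\nu)/2}$ for $\nu\le 1/2$, and $1/\sqrt8$ otherwise. Above it, a one-shot scheme with a public seed and unrestricted local computation serves every classifier, using numbers of devices and channel uses that do not depend on $d$. Below it, some classifier requires $K=\Omega(\sqrt{d\log(1/\delta)}/(\epsilon\Delta))$ devices when $\epsilon<1$ and $e^{-d}\le\delta\le\epsilon^2/d$, even with nonlinear encoders, unlimited bandwidth and feedback. Plain pooling attains this order. For encoders with short descriptions, the $\sqrt d$ growth persists up to margin $1/\sqrt2$.

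## I. Introduction

Networks of cameras and other sensors often observe one target from several directions. In collaborative inference, each device turns its view into a feature vector, and a server applies a trained classifier to the average of these vectors. A multiple-access channel suits this task because it adds the transmitted signals. It also adds the privacy noise of the devices, so each device needs to supply only a share of it.

Seif, Nie, Goldsmith and Poor [1] developed this idea under the name *feature differential privacy* (DP). Their accuracy guarantee [1, Thm. 2] is proportional to $1-\mathrm{MSE}/\Delta^2$, where MSE is the mean squared error of the pooled feature and $\Delta$ is the classification margin. For features of dimension $d$ and norm at most one, Gaussian privacy noise contributes an error of order $d\log(1/\delta)/(K\epsilon)^2$. The guarantee therefore becomes useful at
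$$K\asymp \frac{\sqrt{d\log(1/\delta)}}{\epsilon\Delta}\tag{1}$$
devices. They also propose three ways to do better: dimensionality reduction, local inference at the devices, and selection of devices by the server.

The server needs only one label, whereas (1) is the cost of estimating $d$ numbers. We ask how much of this cost can be saved by these three ideas, or by others. The answer changes abruptly at one value of the margin.

### A. More Related Works

The margin analysis in [1] builds on Sokolić et al. [2], and Liu et al. [3] use such an analysis for non-private over-the-air pooling. Yilmaz et al. [4] pool local class scores or votes with DP. Their bandwidth does not depend on $d$, but the sign of a sum of local scores can already fail to reproduce the pooled classifier at margin $1/2$ (Remark 2).

Fingerprinting arguments show that privately *estimating* a mean takes order $\sqrt d$ samples [5]–[8]. They do not directly apply to a single label, which a trusted curator can release with $O(1/(\epsilon\Delta))$ devices (Remark 4).

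The closest lower bounds for distributed protocols are those of Cheu and Ullman [9], in the robust shuffle model of [10]. They prove an $\Omega(\sqrt d)$ bound for selection. After rescaling to the unit ball, those instances have margin $O(1/\sqrt d)$, so the bound has no dimension factor beyond $1/\Delta$. Their shuffle model also has no feedback. McGregor et al. [11] bound the information revealed by two-party protocols under pure DP. As explained in [9], such bounds can fail under approximate DP.

Without privacy, Haramaty, Lee and Viola [12] prove communication lower bounds for decoding a noisy codeword that is split among several parties. Our hard instances are of this kind.

### B. Contributions

Suppose that the features lie in the unit ball and have mean squared distance at most $\nu$ from their average. Define
$$\bar\nu\triangleq\min\{\nu,1/2\},\qquad \Delta_c(\nu)\triangleq\sqrt{\bar\nu(1-\bar\nu)/2}.\tag{2}$$
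We call a scheme *split private* if it remains private when a fixed number of device groups are heard separately. Our results concern binary classifiers and worst-case features.

1. For $\Delta>\Delta_c(\nu)$, we give a split private scheme whose resources do not depend on $d$ (Theorem 1). Each device replaces the classifier by an affine function adapted to its own view, and the channel pools these functions together with the features. The scheme uses a public seed, and we do not bound its local computation.
2. For $\Delta$ bounded away from $\Delta_c(\nu)$ from below, no split private scheme without secret shared keys beats (1) by more than a constant factor, when $\epsilon<1$ and $e^{-d}\le\delta\le\epsilon^2/d$ (Theorem 2). Substantial dimensionality reduction is also impossible at polynomial energy, even without privacy.
3. Encoders with short descriptions, including those of [1] at finite precision, need order $\sqrt d$ devices at every fixed margin below $1/\sqrt2$, for the same privacy parameters (Theorem 3).

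| Fixed margin | Scheme of [1], finite precision | Best scheme |
|---|---|---|
| $\Delta<1/\sqrt8$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| $1/\sqrt8<\Delta<1/\sqrt2$ | $\Theta(\sqrt d)$ | $O(1)$ |
| $\Delta>1/\sqrt2$ | $O(1)$ | $O(1)$ |

*Table I. Number of devices needed for the worst classifier, in units of $\sqrt{\log(1/\delta)}/\epsilon$. Here $\nu=1$, privacy is split between two groups, $\epsilon<1$, and $e^{-d}\le\delta\le\epsilon^2/d$.*

Several ingredients are borrowed. The geometry behind (2) is that of the Johnson bound [13], and sketching inner products by random projection is standard. The converse uses the score argument from fingerprinting [7], [8], the replication of records from [6], and the discrepancy of cylinder intersections [14].

### C. Paper Organization

Section II sets up the model. Section III presents the scheme and its guarantees. Sections IV and V give the two converses, and Section VI concludes. The proofs are in the appendices.

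**Notation:** Vectors and matrices are bold, $[K]=\{1,\dots,K\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal B$ is the closed unit ball of $\mathbb R^d$. Logarithms are natural, and $(x)_+=\max\{x,0\}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

## II. System Model & Problem Statement

### A. Communication Channel Model

In channel use $i\in[r]$, the server receives
$$y_i=\sum_{k=1}^K h_kx_{k,i}+m_i.$$
The gains $h_k>0$ are known, and the $m_i\sim\mathcal N(0,\sigma_m^2)$ are independent, with $\sigma_m>0$.

A *scheme* consists of a fixed finite sequence of steps. Each step is a channel use, a side message from one device to the server, or a broadcast by the server. A device may send any function of its feature, its private randomness, a public random seed, and the earlier broadcasts. All signals take values in standard Borel spaces. The private randomness of different parties is independent, so there are no secret shared keys.

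This model contains the self-sampling, local selection and server-based selection schemes of [1].

### B. Distributed Inference Model

Device $k$ holds $\mathbf f_k\in\mathcal B$. The server must output $\mathcal J(\mathbf f^*)$, where $\mathbf f^*=\frac1K\sum_k\mathbf f_k$ and $\mathcal J:\mathbb R^d\to\{\pm1\}$ is a classifier known to all parties.

**Definition 1 (Margin and accuracy).** The margin of a point, as in [1], [2], is
$$\operatorname{mar}(\mathbf f)=\inf\{\|\mathbf f-\mathbf f'\|:\mathcal J(\mathbf f')\ne\mathcal J(\mathbf f)\}.$$
For $\Delta,\nu\in(0,1]$, a tuple of features is *$(\Delta,\nu)$-admissible* if
$$\operatorname{mar}(\mathbf f^*)\ge\Delta\quad\text{and}\quad \frac1K\sum_{k=1}^K\|\mathbf f_k-\mathbf f^*\|^2\le\nu .$$
The *accuracy* of a scheme with output $\hat l$ is the infimum of $\Pr(\hat l=\mathcal J(\mathbf f^*))$ over admissible tuples.

We call the second quantity the *spread* of the views. It is at most $1-\|\mathbf f^*\|^2$, so $\nu=1$ imposes no restriction.

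## III. Main Results & Discussions

We first describe the scheme, then define the privacy requirement, and then state the guarantees in Theorem 1.

### A. Proposed Transmission Scheme

The scheme rests on the fact that any classifier has an affine surrogate around any center, with a quadratic penalty for the distance from that center.

**Lemma 1 (Affine surrogate).** For every $\mathcal J$, $\Delta\in(0,1]$ and $\mathbf c\in\mathbb R^d$, there are $\mathbf a(\mathbf c)\in\mathcal B$ and $b(\mathbf c)\in[-3,3]$ such that every $\mathbf f\in\mathcal B$ with $\operatorname{mar}(\mathbf f)\ge\Delta$ satisfies
$$\mathcal J(\mathbf f)\big(\langle\mathbf a(\mathbf c),\mathbf f\rangle+b(\mathbf c)\big)\ge2\Delta^2-\|\mathbf f-\mathbf c\|^2.\tag{3}$$

The scheme has a sketch dimension $r_0$, a number of repetitions $R$, a noise variance $\sigma^2$ and an alignment constant $\gamma$.

(1) **Local initial inference.** Device $k$ shrinks its feature to $\mathbf c_k=(1-\bar\nu)\mathbf f_k$. It computes $\mathbf a_k=\mathbf a(\mathbf c_k)$ and $b_k=b(\mathbf c_k)$.

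(2) **Dimensionality reduction and clipping.** The seed supplies a matrix $\mathbf W\in\mathbb R^{r_0\times d}$ with independent $\mathcal N(0,1/r_0)$ entries. With $\operatorname{cl}(\mathbf v)=\min\{1,2/\|\mathbf v\|\}\,\mathbf v$, the device forms
$$\mathbf z_k=\big(\operatorname{cl}(\mathbf W\mathbf f_k),\ \operatorname{cl}(\mathbf W\mathbf a_k),\ b_k/3\big)\in\mathbb R^{2r_0+1}.$$

(3) **Perturbation and transmission.** The device sends $(\gamma/h_k)(\mathbf z_k+\mathbf n_k)$, where $\mathbf n_k\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$.

(4) **Bilinear decoding.** The server splits $\mathbf y/(\gamma K)$ into its three parts $(\hat{\mathbf f},\hat{\mathbf a},\hat b)$. It computes the sign of $\langle\hat{\mathbf a},\hat{\mathbf f}\rangle+3\hat b$.

(5) **Majority.** Steps (2)–(4) run $R$ times in parallel with independent matrices and noises. The server outputs the majority sign.

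### B. Feature Differential Privacy Analysis

**Privacy Threat Model:** The server follows the scheme and may examine its entire *view*, which consists of the seed and everything it receives or sends. We also consider a server that hears several groups of devices separately.

Let $t$ divide $K$, and fix a partition of the devices into equal groups $\mathcal G_1,\dots,\mathcal G_t$. Write $m_i$ as a sum of $t$ independent $\mathcal N(0,\sigma_m^2/t)$ variables $m_i^{(j)}$. The *$t$-split view* replaces each $y_i$ by the $t$ partial sums
$$y_i^{(j)}=\sum_{k\in\mathcal G_j}h_kx_{k,i}+m_i^{(j)}.$$

**Definition 2 (Split feature DP).** A mechanism $\mathcal M$ on $\mathcal B^K$ is $(\epsilon,\delta)$-feature DP if
$$\Pr(\mathcal M(D)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(D')\in\mathcal S)+\delta$$
for all events $\mathcal S$ and all $D,D'\in\mathcal B^K$ that differ in one feature. A scheme is *$t$-split $(\epsilon,\delta)$-feature DP* if its $t$-split view has this property for every value of the seed.

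**Remark 1.** Neighbors in [1] differ by the removal of a feature. That guarantee implies the replacement guarantee above with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

For $t\ge2$, split privacy is an additional requirement. A one-shot pooling scheme satisfies it if the signals of any $K/t$ devices have a private sum, which is the usual robustness to dropouts [9], [10]. Gaussian pooling with full participation meets it after its noise is multiplied by $\sqrt t$.

**Theorem 1 (Privacy and Classification Accuracy).** Let $\Delta>\Delta_c(\nu)$, and put $\kappa=2\Delta^2-\bar\nu(1-\bar\nu)>0$. Let $\epsilon,\delta,\beta\in(0,1)$, and let $t$ divide $K$. Choose
$$r_0=\Big\lceil\frac{1600}{\kappa^2}\Big\rceil,\quad R=\Big\lceil8\log\frac1\beta\Big\rceil,\quad \sigma^2=\frac{72\,tR\log(1.25/\delta)}{K\epsilon^2},\quad\gamma^2=\frac{\sigma_m^2}{K\sigma^2}.$$
For every $d$ and every classifier $\mathcal J$, the scheme is $t$-split $(\epsilon,\delta)$-feature DP and takes $R(2r_0+1)$ channel uses. Its accuracy is at least $1-\beta$ whenever
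$$K\ge\frac{480\sqrt{tR\log(1.25/\delta)}}{\epsilon\kappa}.\tag{4}$$

The expected received energy of each device is at most $\gamma^2R\,(9+(2r_0+1)\sigma^2)$, which also does not depend on $d$.

**Remark 2.** The product in step (4) cannot be replaced by the sign of a sum of local scores. Let half of the devices hold a common vector $\pm\mathbf e_1$, and the other half a common vector $\pm\mathbf e_2$. Let $\mathcal J$ be the sign of the product of the first two coordinates. All four tuples have margin $1/2>1/\sqrt8$. Any statistic $\sum_kg_k(\mathbf f_k)$ has the same total over the two positive tuples as over the two negative ones, so its sign is wrong on at least one of them.

## IV. Private Transmission below the Critical Margin

Both privacy converses assume
$$0<\epsilon<1,\qquad 0\le\delta\le\frac{\epsilon}{e\sqrt d},\tag{5}$$
and are stated in terms of
$$\Lambda\triangleq\min\Big\{d,\ \log\frac{\epsilon}{\delta\sqrt d}\Big\}\ge1,$$
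with $\Lambda=d$ when $\delta=0$.

**Theorem 2 (Converse).** Fix $\nu\in(0,1]$ and $0<\Delta_0<\Delta_c(\nu)$. There are constants $t,d_0\in\mathbb N$ and $c>0$, depending only on $(\nu,\Delta_0)$ and with $t=2$ when $\nu\ge1/2$, such that for every $d\ge d_0$ some classifier has the following property.

Let $0<\Delta\le\Delta_0$, let $t$ divide $K$, and consider any scheme with accuracy at least $2/3$ on $(\Delta,\nu)$-admissible tuples.

(a) If the scheme is $t$-split $(\epsilon,\delta)$-feature DP and (5) holds, then
$$K\ge\frac{c\sqrt{d\Lambda}}{\epsilon\Delta}.$$

(b) Suppose that the side messages have fixed lengths totaling $B$ bits, and that $\mathbb E\sum_i(h_kx_{k,i})^2\le P$ for every device and every input. Then, whether or not the scheme is private,
$$\frac{tr}{2}\log\Big(1+\frac{K^2P}{tr\sigma_m^2}\Big)+B\ge cd.$$

Part (a) places no limit on bandwidth, energy or rounds. By part (b), a scheme without side messages needs $r=\Omega(d/\log d)$ channel uses if $K$ and $P/\sigma_m^2$ are polynomial in $d$.

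**Remark 3 (Tightness).** If $e^{-d}\le\delta\le\epsilon^2/d$, then $\Lambda\ge\frac12\log(1/\delta)$, and part (a) has the order of (1). For the matching upper bound, run the scheme of [1] with identity encoders, equal weights and full participation. Calibrate the Gaussian noise of each group to sensitivity $2$, and choose $\gamma$ as in Theorem 1. Then
$$\mathrm{MSE}=\frac{16\,td\log(1.25/\delta)}{K^2\epsilon^2}.$$
The bound $1-\mathrm{MSE}/\Delta^2$ exceeds $2/3$ once $K\ge7\sqrt{td\log(1.25/\delta)}/(\epsilon\Delta)$.

**Remark 4 (Role of the split).** The signed margin $\mathcal J(\mathbf f)\operatorname{mar}(\mathbf f)$ of a nonconstant classifier is $1$-Lipschitz. A trusted curator can add Laplace noise of scale $2/(K\epsilon)$ to its value at $\mathbf f^*$, and so needs only $O(1/(\epsilon\Delta))$ devices. Bitansky et al. [15] show that an exact sum of sufficiently long messages can emulate a curator. We therefore do not expect part (a) to hold without a condition such as split privacy.

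## V. Private Transmission with Lightweight Encoders

Step (1) of our scheme can depend on the classifier in a complicated way. The next theorem shows that some such dependence is necessary.

**Theorem 3 (Converse for Short Descriptions).** Fix $\nu\in(0,1]$ and $0<\Delta<1/\sqrt2$. There are $c>0$ and $d_0$, depending only on $(\nu,\Delta)$, for which the following holds. Let $d\ge d_0$, assume (5), and let $K\le c\sqrt{d\Lambda}/\epsilon$. Let $\mathfrak M$ be any family of at most $\exp(e^{cd})$ mechanisms on $\mathcal B^K$, each of them $(\epsilon,\delta)$-feature DP.

Then there is a classifier for which a scheme has accuracy below $2/3$ whenever its server view is generated, for each value of the seed, by a member of $\mathfrak M$.

Split privacy is not assumed here. The member of $\mathfrak M$ may be chosen after the classifier is known, and the server's final decision rule is arbitrary. The theorem covers every private instance of the three schemes in [1], provided that the matrices, local models and other parameters fit in $e^{cd}$ bits in a fixed format.

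**Remark 5.** The constant $1/\sqrt2$ is sharp. Lemma 1 with $\mathbf c=\mathbf 0$ gives
$$\mathcal J(\mathbf f^*)\big(\langle\mathbf a(\mathbf 0),\mathbf f^*\rangle+b(\mathbf 0)\big)\ge2\Delta^2-1.$$
For $\Delta>1/\sqrt2$, a linear encoder with the single row $\mathbf a(\mathbf 0)^T$ therefore suffices, with $K$ independent of $d$.

## VI. Conclusions & Future Work

For worst-case binary classifiers under split privacy, the margin $\Delta_c(\nu)$ separates two regimes. Below it, in the range of privacy parameters of Remark 3, one label costs as many devices as an estimate of the whole pooled feature, and the margin bound of [1] has the optimal order. Above it, pooling local affine surrogates removes the dimension from the number of devices, the bandwidth and the energy.

We have not settled the case $\Delta=\Delta_c(\nu)$, the best dependence on $\kappa$, or whether two groups suffice in Theorem 2 when $\nu<1/2$. Our hard classifiers have exponentially many prototypes, and Lemma 1 gives no efficient algorithm. It would be useful to know the critical margin for neural networks of moderate size.

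## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

Let $\mathcal A_\pm$ be the closure of the set of points in $\mathcal B$ with label $\pm1$ and margin at least $\Delta$. If one of the two sets is empty, take $\mathbf a=\mathbf 0$ and $b=\pm2$ with the sign of the other. Otherwise the sets are at distance at least $2\Delta$, because open balls of radius $\Delta$ around oppositely labeled points of margin at least $\Delta$ are disjoint.

Let $\mathbf g$ and $\mathbf g'$ be independent random points of $\mathcal A_+$ and $\mathcal A_-$, and put $D=\|\mathbb E\mathbf g-\mathbb E\mathbf g'\|\le2$. The inequality $4\langle\mathbf x,\mathbf x'\rangle\ge-\|\mathbf x-\mathbf x'\|^2$ gives
$$\begin{aligned}\mathbb E\|\mathbf g-\mathbf c\|^2+\mathbb E\|\mathbf g'-\mathbf c\|^2&=\mathbb E\|\mathbf g-\mathbf g'\|^2+2\langle\mathbb E\mathbf g-\mathbf c,\mathbb E\mathbf g'-\mathbf c\rangle\\&\ge4\Delta^2-D^2/2\ \ge\ 4\Delta^2-D.\end{aligned}$$
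Hence, for every pair of laws,
$$\max_{\mathbf a\in\mathcal B}\ \mathbb E\big[\|\mathbf g-\mathbf c\|^2+\|\mathbf g'-\mathbf c\|^2+\langle\mathbf a,\mathbf g-\mathbf g'\rangle\big]\ge4\Delta^2.$$
The expectation is affine and continuous in $\mathbf a$, and also in the pair of laws with the weak topology. Both domains are convex and compact. By the minimax theorem, one $\mathbf a\in\mathcal B$ works for all pairs, including point masses. Thus
$$\alpha_++\alpha_-\ge4\Delta^2,\qquad\text{where }\ \alpha_\pm=\min_{\mathbf f\in\mathcal A_\pm}\big(\|\mathbf f-\mathbf c\|^2\pm\langle\mathbf a,\mathbf f\rangle\big)\ge-1.$$
Every $b$ in the nonempty interval $[2\Delta^2-\alpha_+,\ \alpha_--2\Delta^2]$ satisfies (3). Its left endpoint is at most $3$ and its right endpoint is at least $-3$, so it meets $[-3,3]$. ∎

### B. Pooling the surrogates

Consider an admissible tuple with spread $v\le\nu$. Since $\sum_k(\mathbf f_k-\mathbf f^*)=\mathbf 0$ and $\|\mathbf f^*\|^2\le1-v$,
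$$\frac1K\sum_k\|\mathbf f^*-\mathbf c_k\|^2=\bar\nu^2\|\mathbf f^*\|^2+(1-\bar\nu)^2v\le\bar\nu^2+(1-2\bar\nu)v\le\bar\nu(1-\bar\nu).$$
The last step uses $v\le\bar\nu$ if $\nu<1/2$, and $1-2\bar\nu=0$ otherwise. Let $\bar{\mathbf a}$ and $\bar b$ be the averages of the $\mathbf a_k$ and the $b_k$. Averaging (3) at $\mathbf f=\mathbf f^*$ gives
$$\mathcal J(\mathbf f^*)\big(\langle\bar{\mathbf a},\mathbf f^*\rangle+\bar b\big)\ge\kappa.\tag{6}$$

### C. Privacy and accuracy

We have $\|\mathbf z_k\|\le3$, so the $R$ repetitions together have sensitivity at most $6\sqrt R$. The noise in each group has variance
$$K\sigma^2/t=(6\sqrt R)^2\cdot2\log(1.25/\delta)/\epsilon^2.$$
This is the variance required by the Gaussian mechanism [16, Thm. 3.22]. Given the seed, the group sums are independent and a feature affects only one of them. This proves split privacy.

Now fix one repetition. Each coordinate of $\mathbf y/(\gamma K)$ has independent Gaussian noise of variance $\tau^2=2\sigma^2/K$. By (4), $\tau\le\tau_0\triangleq\kappa/40$. The server's statistic differs from $\langle\bar{\mathbf a},\mathbf f^*\rangle+\bar b$ by three errors.

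*Projection.* For $\mathbf x,\mathbf x'\in\mathcal B$, the variable $\langle\mathbf W\mathbf x,\mathbf W\mathbf x'\rangle$ has mean $\langle\mathbf x,\mathbf x'\rangle$ and variance at most $2/r_0$. Replacing $\langle\bar{\mathbf a},\mathbf f^*\rangle$ by $\langle\mathbf W\bar{\mathbf a},\mathbf W\mathbf f^*\rangle$ therefore causes mean absolute error at most $\sqrt{2/r_0}$.

*Clipping.* For $z\ge0$ we have $(z-2)_+\le(z^2-1)_+/6$. So for $\mathbf x\in\mathcal B$,
$$\mathbb E\|\operatorname{cl}(\mathbf W\mathbf x)-\mathbf W\mathbf x\|^2\le\frac{\operatorname{Var}\|\mathbf W\mathbf x\|^2}{36}\le\frac1{18r_0}.$$
Write the two averaged clipped sketches as $\mathbf W\mathbf f^*+\mathbf e_f$ and $\mathbf W\bar{\mathbf a}+\mathbf e_a$. Both have norm at most $2$. By convexity, $\mathbb E\|\mathbf e_f\|^2$ and $\mathbb E\|\mathbf e_a\|^2$ are at most $1/(18r_0)$. Clipping changes the inner product by
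$$\langle\mathbf e_a,\mathbf W\mathbf f^*+\mathbf e_f\rangle+\langle\mathbf W\bar{\mathbf a},\mathbf e_f\rangle.$$
By Cauchy–Schwarz, its mean absolute value is at most $3/\sqrt{18r_0}$.

*Noise.* Given $\mathbf W$, the noise changes the statistic by a centered variable of variance at most $(4+4+9)\tau^2+r_0\tau^4$.

Since $\tau_0^{-2}\le r_0\le2\tau_0^{-2}$, the total mean absolute error is at most
$$3/\sqrt{r_0}+5\tau_0+\sqrt{r_0}\,\tau_0^2\le10\tau_0=\kappa/4.$$
By (6) and Markov's inequality, each repetition errs with probability at most $1/4$. By Hoeffding's inequality, the majority errs with probability at most $e^{-R/8}\le\beta$. ∎

## Appendix B: Proof of Theorem 2

We give each group a noisy part of a hidden word. Lemma 2 shows that a private view has a moderate likelihood ratio when the word is uniform. Lemmas 3 and 4 show that such a view cannot distinguish two well-separated codes.

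### A. Construction of the features

Fix integers $0\le t_0<t$ and $q\ge2$, and a number $\eta\in(0,1)$. Put
$$\nu_0=t_0/t,\qquad n=t\lfloor d/(tq)\rfloor,\qquad n_0=(1-\nu_0)n.$$
For large $d$ we have $d/(2q)\le n\le d/q$. Divide $[n]$ into $t$ equal blocks. Let $\mathcal S_j$ be $[n]$ with $t_0$ cyclically consecutive blocks removed, starting from block $j$. Then $|\mathcal S_j|=n_0$, and every index lies in exactly $t-t_0$ of these sets.

Label $nq$ coordinates of $\mathbb R^d$ by $[n]\times\mathbb Z_q$. For a word $u\in\mathbb Z_q^n$, define unit vectors and their average by
$$\mathbf v_j(u)=\frac1{\sqrt{n_0}}\sum_{i\in\mathcal S_j}\mathbf e_{(i,u_i)},\qquad\mathbf p(u)=\frac1t\sum_{j=1}^t\mathbf v_j(u)=\sqrt{\frac{1-\nu_0}{n}}\sum_{i=1}^n\mathbf e_{(i,u_i)}.$$
With $d_H$ denoting Hamming distance, we have $\|\mathbf p(u)\|^2=1-\nu_0$ and
$$\frac1t\sum_j\|\mathbf v_j(u)-\mathbf p(u)\|^2=\nu_0,\qquad\|\mathbf p(u)-\mathbf p(u')\|^2=\frac{2(1-\nu_0)\,d_H(u,u')}{n}.\tag{7}$$

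For $\boldsymbol\theta\in\mathbb R^{n\times q}$, let $U(\boldsymbol\theta)\in\mathbb Z_q^n$ list the position of the maximum in each row. Let $\boldsymbol\xi$ be the array obtained by rotating each row so that its maximum is in position $0$. If $\boldsymbol\theta$ is standard Gaussian, then $u=U(\boldsymbol\theta)$ is uniform and independent of $\boldsymbol\xi$. Row $i$ of $\boldsymbol\theta$ is determined by $u_i$ and row $i$ of $\boldsymbol\xi$. For any other law of $u$, we generate $\boldsymbol\theta$ from $u$ and an independent $\boldsymbol\xi$ with this same distribution.

Choose $K_a/t$ *active* devices in each group and a scale $\lambda\in(0,1]$. The other devices hold $\mathbf 0$. Within each group, divide the active devices into clusters of size $w$, with at most one smaller cluster. The total number of clusters is $G\le K_a/w+t$. Draw independent standard Gaussian arrays $\mathbf Z_1,\dots,\mathbf Z_G$. Every device in cluster $g$ of group $j$ holds
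$$\mathbf f_k=\lambda\,\mathbf v_j\big(U(\boldsymbol\theta+s\mathbf Z_g)\big).$$

Let $\pi(s)$ be the probability that the perturbation moves the maximum of a given row. By symmetry it does not depend on $u$, and $\pi(s)\to0$ as $s\to0$. Fix $s=s(q,\eta)>0$ so that $2\pi(s)\le\eta^2/100$. Let $j(k)$ be the group of device $k$, and define
$$\mathcal E=\Big\{\frac1{K_a}\sum_{k\text{ active}}\|\mathbf f_k/\lambda-\mathbf v_{j(k)}(u)\|^2\le\eta^2\Big\}.$$
Each summand has mean $2\pi(s)$. Markov's inequality gives, for every $u$,
$$\Pr(\mathcal E\mid u)\ge0.99.\tag{8}$$
On $\mathcal E$, the average of the active vectors $\mathbf f_k/\lambda$ is within $\eta$ of $\mathbf p(u)$.

### B. Privacy bounds the likelihood ratio

Let $T$ be the output of a mechanism on these features, and let $Q_0$ be its law when $\boldsymbol\theta$ is standard Gaussian. The feature tuple $x$ takes finitely many values. Each has a probability $p_{\boldsymbol\theta}(x)$ that is positive and smooth in $\boldsymbol\theta$. If $Q_x$ is the output law on $x$, then the law of $T$ given $\boldsymbol\theta$ has density
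$$L(\boldsymbol\theta,T)=\sum_xp_{\boldsymbol\theta}(x)\frac{dQ_x}{dQ_0}(T)$$
with respect to $Q_0$. Write $\mathbb E_0$ for integration over a standard Gaussian $\boldsymbol\theta$ with $T$ fixed. Then $\mathbb E_0L=1$ for $Q_0$-almost every $T$. Put
$$M=2^{n/4},\qquad\rho=\int\mathbb E_0\big[L\,\mathbb 1\{L>M\}\big]\,dQ_0.$$
Equivalently, $\rho=\Pr(L>M)$ under the joint law of a standard Gaussian $\boldsymbol\theta$ and the output $T$.

**Lemma 2.** There is $c_0=c_0(t,q,s)>0$ such that the following holds for all $d$ large enough in terms of $(t,q,s)$. If (5) holds and $K_a\le c_0\sqrt{d\Lambda}/\epsilon$, then there is a cluster size $w$ for which every $(\epsilon,\delta)$-feature DP mechanism has $\rho\le0.01$.

*Proof. Step 1: Isoperimetry.* The Gaussian isoperimetric inequality, combined with the coarea formula [17], states that every smooth Lipschitz $F\ge0$ satisfies
$$\mathbb E_0\|\nabla F\|\ge\int_0^\infty\mathcal I\big(\Pr(F>z)\big)\,dz,\qquad\mathcal I(p)=\varphi(\Phi^{-1}(p)).$$

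For $0<p\le1/e$, put $h=\mathcal I(p)/p$. The Gaussian tail bound gives $h\ge\Phi^{-1}(1-p)\ge0$, so $p\ge\varphi(h)/h$. Therefore
$$\log(1/p)\le h^2/2+\log h+\log\sqrt{2\pi}\le h^2+1/2,$$
and $h^2\ge\frac12\log(1/p)$.

Take $F=L(\cdot,T)$. For $z\ge M/2$, Markov's inequality gives $\Pr(F>z)\le2/M$. For $n\ge16$ we have $\frac12\log(M/2)\ge n/16$. Hence
$$\mathbb E_0\|\nabla L\|\ge\frac{\sqrt n}4\,\mathbb E_0(L-M/2)_+\ge\frac{\sqrt n}8\,\mathbb E_0\big[L\,\mathbb 1\{L>M\}\big].\tag{9}$$

*Step 2: The score identity.* Let $\boldsymbol\omega(\boldsymbol\theta,T)$ be the unit vector in the direction of $\nabla L$, or a fixed unit vector where this direction is undefined. Differentiating the Gaussian densities of the arrays $\boldsymbol\theta+s\mathbf Z_g$ gives
$$\nabla p_{\boldsymbol\theta}(x)=\frac1s\,\mathbb E\Big[\mathbb 1\{\text{the features equal }x\}\sum_g\mathbf Z_g\ \Big|\ \boldsymbol\theta\Big].$$
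Given $\boldsymbol\theta$ and the $\mathbf Z_g$, the output has law $Q_x$. It follows that
$$\int\mathbb E_0\|\nabla L\|\,dQ_0=\frac1s\sum_{g=1}^G\mathbb EY_g,\qquad Y_g=\langle\mathbf Z_g,\boldsymbol\omega(\boldsymbol\theta,T)\rangle,\tag{10}$$
where the expectation on the right is under the joint law.

*Step 3: Privacy.* Let $c_1\in(0,1]$ be a constant to be chosen, and let $d\ge1/c_1$. Put
$$\Lambda'=\min\{\Lambda,c_1d\}\ge1,\qquad w=\lfloor\Lambda'/\epsilon\rfloor\ge\Lambda'/(2\epsilon).$$
Applying Definition 2 at most $w$ times shows that a change of one cluster is protected with parameters $w\epsilon\le\Lambda'$ and
$$\delta\,\frac{e^{w\epsilon}-1}{e^\epsilon-1}\le\frac{\delta e^{\Lambda}}{\epsilon}\le\frac1{\sqrt d}.$$

Let $T'$ be the output when the features of cluster $g$ are replaced by $\mathbf 0$. The pair $(\boldsymbol\theta,T')$ is independent of $\mathbf Z_g$, so $\langle\mathbf Z_g,\boldsymbol\omega(\boldsymbol\theta,T')\rangle$ is standard normal. Apply the privacy guarantee conditionally on $\boldsymbol\theta$ and all the arrays $\mathbf Z_{g'}$, and then average. For $z\ge0$ this gives
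$$\Pr(Y_g>z)\le e^{\Lambda'-z^2/2}+d^{-1/2}.$$
Also $Y_g\le\|\mathbf Z_g\|$, and Gaussian concentration gives $\Pr(\|\mathbf Z_g\|>\sqrt d+z)\le e^{-z^2/2}$. Use the first tail bound below $\sqrt d$ and the second above it:
$$\mathbb EY_g\le\int_0^\infty\min\{1,e^{\Lambda'-z^2/2}\}\,dz+1+\sqrt{\pi/2}\le\sqrt{2\Lambda'}+1+\sqrt{2\pi}\le5\sqrt{\Lambda'}.$$

Combine this with (9), (10) and $c_1\Lambda\le\Lambda'\le c_1d$ to obtain
$$\rho\le\frac{40\,G\sqrt{\Lambda'}}{s\sqrt n}\le\frac{40\sqrt{2q}}{s\sqrt d}\Big(\frac{2K_a\epsilon}{\sqrt{\Lambda'}}+t\sqrt{\Lambda'}\Big)\le\frac{40\sqrt{2q}}s\Big(\frac{2c_0}{\sqrt{c_1}}+t\sqrt{c_1}\Big).$$
Choosing first $c_1$ and then $c_0$ small enough makes this at most $0.01$. ∎

### C. Two codes that the groups cannot distinguish

**Lemma 3.** Let $0<\eta<\nu_0$ and $q^{\eta/2}\ge8$. For large $n$, there are nonempty multisets $\mathcal C_+,\mathcal C_-$ in $\mathbb Z_q^n$ with two properties. First, they are at Hamming distance at least $(\nu_0-\eta)n$ from each other. Second, for both signs $l$ and all complex functions $g_j$ with $|g_j|\le1$,
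$$\Big|\mathbb E_{u\in\mathcal C_l}\prod_{j=1}^tg_j(u_{\mathcal S_j})-\mathbb E_{u\in\mathbb Z_q^n}\prod_{j=1}^tg_j(u_{\mathcal S_j})\Big|\le4^t2^{-n}.\tag{11}$$

*Proof.* Draw $N=\lceil q^{n_0+\eta n/2}\rceil$ independent uniform words for each code. There are at most $2^{tq^{n_0}}$ products of $\{0,1\}$-valued functions $g_j$. By Hoeffding's inequality, the empirical mean of one such product deviates by more than $2^{-n-1}$ with probability at most
$$2\exp(-N4^{-n}/2)\le2\exp(-2^{n-1}q^{n_0}).$$
By a union bound, with probability tending to one no product deviates this much for either code.

Two independent uniform words agree in more than $n_0+\eta n$ positions with probability at most $2^nq^{-n_0-\eta n}$. So the expected fraction of $\mathcal C_+$ that has such a partner in $\mathcal C_-$ is at most $2\cdot4^{-n}$. With probability tending to one, this fraction is at most $2^{-n-1}$. Delete these words. The distance property now holds, and every $\{0,1\}$-valued product deviates by at most $2^{-n}$.

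The deviation is linear in each $g_j$, so the same bound holds for $[0,1]$-valued functions. Finally, a complex $g_j$ is a combination of four $[0,1]$-valued functions with coefficients $\pm1,\pm\mathrm i$. Expanding the product proves (11). ∎

**Lemma 4.** Let $T$ be the $t$-split view of any scheme, and let $Q_l$ be its law when $u$ is uniform on $\mathcal C_l$. Then
$$d_{\mathrm{TV}}(Q_l,Q_0)\le\rho+M4^t2^{-n}.$$

*Proof.* We first verify the usual product property of transcripts. Attribute the seed and the broadcasts to the server. Attribute $y_i^{(j)}$ and the side messages from $\mathcal G_j$ to group $j$. These parties use independent randomness. Hence the conditional law of each message, given the earlier messages, depends on the features only through those of its sender.

Each such conditional law has a density with respect to its average over the sender's finitely many possible inputs. Multiplying these densities shows that $Q_x$ has a density $\prod_jA_j(x_j,T)$ with respect to a measure that does not depend on $x$. Here $x_j$ denotes the features of group $j$.

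Given $\boldsymbol\theta$, the $x_j$ are independent, and the law of $x_j$ depends only on the rows in $\mathcal S_j$. Average over $x$ and absorb the density of $Q_0$ into one factor. For $Q_0$-almost every $T$, this gives
$$L(\boldsymbol\theta,T)=\prod_{j=1}^tL_j(\boldsymbol\theta_{\mathcal S_j},T),\qquad L_j\ge0.\tag{12}$$

The factors may be large, so we truncate in a way that preserves the product. Let $\psi(z)=\min\{z,M^2/z\}$ and $\psi(0)=0$. Then
$$z\,\mathbb 1\{z\le M\}\le\psi(z)\le z.$$
If $\zeta$ is a standard Cauchy variable and $0^{\mathrm i\zeta}\triangleq0$, its characteristic function gives
$$\psi(z)=Me^{-|\log(z/M)|}=M\,\mathbb E_\zeta\big[(z/M)^{\mathrm i\zeta}\big].$$

Fix $T$, $\boldsymbol\xi$ and $\zeta$. By (12), $L^{\mathrm i\zeta}$ is a product of functions of the $u_{\mathcal S_j}$, each of modulus at most one. So (11) applies to it. Averaging over $\boldsymbol\xi$ and $\zeta$ yields
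$$\begin{aligned}\frac{dQ_l}{dQ_0}(T)=\mathbb E_{u\in\mathcal C_l,\,\boldsymbol\xi}\,L&\ge\mathbb E_{u\in\mathcal C_l,\,\boldsymbol\xi}\,\psi(L)\\&\ge\mathbb E_0\,\psi(L)-M4^t2^{-n}\\&\ge1-\mathbb E_0\big[L\,\mathbb 1\{L>M\}\big]-M4^t2^{-n}.\end{aligned}$$
The lemma follows from $d_{\mathrm{TV}}(Q_l,Q_0)=\int(1-dQ_l/dQ_0)_+\,dQ_0$. ∎

### D. Completing the proof

Choose a rational $\nu_0=t_0/t\in(0,\bar\nu]$ with $\Delta_0<\Delta_c(\nu_0)$. If $\nu\ge1/2$, take $t_0=1$ and $t=2$. Put
$$\Delta_1=\sqrt{\frac{(1-\nu_0)(\nu_0-\eta)}2},\qquad\lambda_0=\frac{\sqrt{\nu_0}}{\sqrt{\nu_0}+\eta}.$$
Fix $\eta\in(0,\nu_0)$ so small that $\lambda_0(\Delta_1-\eta)\ge\Delta_0$. Then fix $q$ and the codes as in Lemma 3.

Define $\mathcal J(\mathbf f)=+1$ if
$$\max_{u\in\mathcal C_+}\langle\mathbf f,\mathbf p(u)\rangle\ge\max_{u\in\mathcal C_-}\langle\mathbf f,\mathbf p(u)\rangle,$$
and $\mathcal J(\mathbf f)=-1$ otherwise. This rule is invariant under positive scaling. Because the prototypes $\mathbf p(u)$ have equal norms, it returns the label of a nearest prototype. By (7) and Lemma 3, prototypes of opposite labels are at distance at least $2\Delta_1$, so each has margin at least $\Delta_1$.

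Draw a uniform sign $l$ and a uniform $u\in\mathcal C_l$. On the event $\mathcal E$,
$$\mathcal J(\mathbf f^*)=l,\qquad\operatorname{mar}(\mathbf f^*)\ge\lambda\,\frac{K_a}K\,(\Delta_1-\eta).$$
Each of the following settings makes the tuple $(\Delta,\nu)$-admissible on $\mathcal E$.

* *Setting I.* Take $K_a=K$ and $\lambda=\lambda_0$. The margin is at least $\Delta_0$. The spread is at most the mean squared distance to $\lambda_0\mathbf p(u)$. By (7) and the triangle inequality, this is at most $\lambda_0^2(\sqrt{\nu_0}+\eta)^2=\nu_0\le\nu$.
* *Setting II, for $\Delta\le\sqrt\nu\,\Delta_0$.* Take $\lambda=\sqrt\nu$ and $K_a=t\lceil K\Delta/(t\sqrt\nu\,\Delta_0)\rceil\le K$. The margin is at least $\Delta$. All features have norm at most $\sqrt\nu$, so the spread is at most $\nu$.

In either setting, (8) shows that the scheme outputs $l$ with probability at least $0.99\cdot\frac23=0.66$. If $\rho\le0.01$ and $d$ is large, Lemma 4 gives $d_{\mathrm{TV}}(Q_+,Q_-)\le0.04$. No decision rule could then output $l$ with probability above $0.52$. Hence, for every cluster size,
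$$\rho>0.01.\tag{13}$$

*Part (a).* Use Setting II if $\Delta\le\sqrt\nu\,\Delta_0$, and Setting I otherwise. The split view, including the seed, is an $(\epsilon,\delta)$-feature DP mechanism. Lemma 2 and (13) give
$$\frac{c_0\sqrt{d\Lambda}}\epsilon<K_a\le\frac{K\Delta}{\sqrt\nu\,\Delta_0}+t.$$
For large $d$, the left side is at least $2t$. This proves (a) for any $c\le c_0\sqrt\nu\,\Delta_0/2$.

*Part (b).* Use Setting I with $w=1$, and let $\boldsymbol\theta$ be standard Gaussian. Expand $I(\boldsymbol\theta;T)$ by the chain rule. The seed and the broadcasts contribute zero, and the side messages contribute at most $B$. The observation $y_i^{(j)}$ contributes at most
$$\frac12\log\Big(1+\frac t{\sigma_m^2}\,\mathbb E\Big(\sum_{k\in\mathcal G_j}h_kx_{k,i}\Big)^2\Big).$$
For each $j$, these second moments sum over $i$ to at most $(K/t)^2P$. By concavity, $I(\boldsymbol\theta;T)$ is at most the left side of the inequality in (b).

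On the other hand, $I(\boldsymbol\theta;T)=\mathbb E\log L$. Since $z\log(1/z)\le1$, the negative part of $\log L$ has mean at most $1$. Thus $\rho\log M\le I(\boldsymbol\theta;T)+1$. By (13),
$$I(\boldsymbol\theta;T)\ge\frac{n\log2}{400}-1.$$
Since $n\ge d/(2q)$, this is at least $cd$ for small enough $c$ and large $d$. ∎

## Appendix C: Proof of Theorem 3

Use the construction of Appendix B-A with $t=1$, $t_0=0$, $\lambda=1$ and $K_a=K$. Choose $\eta\in(0,1)$ and $q$ so that
$$\eta^2\le\nu,\qquad\sqrt{(1-\eta)/2}-\eta\ge\Delta,\qquad q^\eta\ge16.$$
Take $c=\min\{c_0,(\log2)/(4q)\}$ and the cluster size from Lemma 2. Then every member of $\mathfrak M$ has $\rho\le0.01$, and $\log|\mathfrak M|\le2^{n/2}$.

Draw $N=2^n$ independent uniform words $u^{(i)}$ and independent uniform signs $l_i$. With probability at least $1-N^22^nq^{-\eta n}\ge1-2^{-n}$, every two of the words are at distance at least $(1-\eta)n$.

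Fix $\mathcal M\in\mathfrak M$, with its own $Q_0$ and $L$. Given $u$, its output has density $\phi_u=\mathbb E_{\boldsymbol\xi}L$ with respect to $Q_0$. Define
$$A(\mathcal M)=\frac1N\int\Big|\sum_{i=1}^Nl_i\,\phi_{u^{(i)}}\Big|\,dQ_0.$$
Suppose that $i$ is uniform on $[N]$ and that the features are generated from $u^{(i)}$. Then any decision rule applied to the output of $\mathcal M$ returns $l_i$ with probability at most $(1+A(\mathcal M))/2$.

Split $\phi_u$ into $\mathbb E_{\boldsymbol\xi}[L\,\mathbb 1\{L\le M\}]$ and a remainder. The first part is at most $M$. Since the signs are independent, Cauchy–Schwarz bounds its contribution to $\mathbb EA(\mathcal M)$ by $M/\sqrt N$. The remainder contributes at most $\rho$. Hence
$$\mathbb EA(\mathcal M)\le2^{-n/4}+0.01.$$

Changing one pair $(u^{(i)},l_i)$ changes $A(\mathcal M)$ by at most $2/N$. McDiarmid's inequality gives
$$\Pr\big(A(\mathcal M)>\mathbb EA(\mathcal M)+0.01\big)\le e^{-N/20000}.$$
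For large $d$, a union bound over $\mathfrak M$ therefore gives words and signs that have the distance property and satisfy $A(\mathcal M)\le0.03$ for every $\mathcal M\in\mathfrak M$.

Let $\mathcal J$ return the sign $l_i$ of a nearest prototype $\mathbf p(u^{(i)})$. By (7), each prototype has margin at least $\sqrt{(1-\eta)/2}$. On $\mathcal E$, the tuple generated from $u^{(i)}$ thus has label $l_i$, margin at least $\Delta$ and spread at most $\eta^2\le\nu$.

By (8), a scheme of accuracy at least $2/3$ would output $l_i$ with probability at least $0.66$. For each value of the seed, however, this probability is at most $0.515$. This contradiction completes the proof. ∎
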